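# The Bayesian Cut and Kelvin's Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Bayesian Cut scores a graph partition by the evidence of a degree-corrected block model with a single link density between communities. We determine what it optimizes on geometric graphs when the number of communities is inferred. The nodes are points with a continuous positive density in a cube of fixed dimension $d\ge2$, the links come from a radial kernel of vanishing range $r$, and the mean degree grows faster than the logarithm of the number of nodes. The posterior then cuts a fraction $(1+o(1))/\log(1/r)$ of the links and forms communities of linear size proportional to $r\log(1/r)$. The constant of proportionality and the evidence are governed by a constant $K_d$, the optimum of Kelvin's least-area partition problem with equal volumes replaced by an entropy constraint. We prove that $K_2=12^{1/4}$, which extends the honeycomb theorem to unequal areas, and that $K_d\sim\sqrt{\pi e d}$ as $d\to\infty$. The second formula also holds for equal volumes, with cells not required to be connected. It gives the sharp leading constant of Kelvin's problem in high dimension, a factor $\sqrt2$ above the isoperimetric bound.

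**Index Terms**—graph cut, degree-corrected stochastic block model, Bayesian inference, image segmentation, Kelvin problem, honeycomb theorem, Gaussian multi-bubble theorem.

## 1 Introduction

Graph cuts are often applied to similarity graphs of pixels or data points. On such graphs a criterion can be understood through the geometric problem that it solves for large samples. Cheeger and ratio cuts converge to balanced minimal cuts of the underlying domain [2]. Modularity with a bounded number of clusters converges to a least-perimeter partition into parts of equal mass [3]. On a fixed graph, block model likelihoods can be written as discrete surface tensions [4].

Taborsky, Vermue, Korzepa and Mørup [1] proposed the Bayesian Cut (BC) as a statistical alternative to these criteria. They integrate out the parameters of a degree-corrected block model [5] in which every community is denser than a shared background. They apply it to social networks and images with a fixed number of communities, and suggest a Chinese restaurant prior as an extension. The Poisson block model is misspecified for a similarity graph, so consistency theory does not say what BC will find there, or how many communities it will choose.

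The answer leads to Kelvin's problem, which asks for the partition of $\mathbb R^d$ into unit volumes with the least interface per unit volume. Hales solved the planar case [6]. Later work treats its stability [7] and periodic partitions with nearly equal areas [8]. In three dimensions, Weaire and Phelan improved on Kelvin's own candidate [9]. In high dimension the optimum has order $\sqrt d$, even among tilings by $\mathbb Z^d$ [10]. If $I_d$ is the perimeter of a ball of unit volume, the isoperimetric inequality gives the lower bound $I_d/2$, while Poisson–Voronoi tessellations have interface about $I_d/\sqrt2$ [11]. We are not aware of an earlier result that closes this gap.

In this paper we show that BC solves an entropic version of Kelvin's problem in every dimension, under the assumptions of Section 2.1 (Theorem 3.1). We then solve that version asymptotically in high dimension, together with the equal-volume problem (Theorem 2.1), and exactly in the plane (Theorem 2.2). The high-dimensional bound applies the Gaussian multi-bubble theorem of Milman and Neeman [12] in windows of a suitable width. The planar proof keeps Hales's bookkeeping and replaces his chordal isoperimetric inequality by an elementary interpolation inequality.

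## 2 Method

Let $G$ be an undirected multigraph with $n$ nodes, $N$ links and no self-links. Let $z$ be a partition of its nodes into $C$ nonempty blocks. Table 1 collects the notation.

**TABLE 1: Notation.**

| Notation | Meaning |
|---|---|
| $n_c,\ N_c,\ D_c$ | nodes, internal links and total degree of block $c$ |
| $N_{out},\ n_{out}^2$ | $N-\sum_cN_c$ and $n^2-\sum_cn_c^2$ |
| $\chi(z)$ | fraction of links cut, $N_{out}/N$ |
| $\omega_d,\ I_d$ | volume of the unit ball, and $d\,\omega_d^{1/d}$ |
| $K_d,\ K_d^{=}$ | entropic and equal-volume Kelvin constants |

BC places Gamma priors on the link densities $\eta_c,\eta_{out}$, conditioned on $\eta_{out}\le b\,\eta_c$ for every $c$. It places Dirichlet priors with parameter $\gamma$ on the degree corrections. Its evidence, equation (6) of [1], can be written as

$$
p(G\mid z)=\frac{R_1(z)}{Z_GR_0(z)}\prod_{c\in\{out,1,\dots,C\}}\frac{\beta_c^{\alpha_c}\,\Gamma(N_c+\alpha_c)}{\Gamma(\alpha_c)\,(n_c^2/2+\beta_c)^{N_c+\alpha_c}}\;\prod_{c=1}^C\frac{n_c^{D_c}\,\Gamma(\gamma n_c)}{\Gamma(\gamma n_c+D_c)}\;\prod_i\frac{\Gamma(\gamma+\deg i)}{\Gamma(\gamma)}.\tag{1}
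$$

Here $Z_G$ does not depend on $z$. The factors $R_0$ and $R_1$ are the probabilities of the constraint for independent Gamma variables with shape and rate $(\alpha_c,\beta_c)$ and $(N_c+\alpha_c,\,n_c^2/2+\beta_c)$, respectively.

All hyperparameters are fixed positive numbers, with $\alpha_c=\alpha$ and $\beta_c=\beta$ common to the blocks. The prior $\Pi$ on partitions is arbitrary subject to $\min_z\Pi(z)\ge e^{-O(n\log n)}$. The Chinese restaurant process with fixed concentration is an example.

### 2.1 Geometric graphs

Fix $d\ge2$ and a positive continuous probability density $f$ on $[0,1]^d$. Fix a non-increasing kernel $\kappa:[0,\infty)\to\{0,1,2,\dots\}$ that vanishes beyond $1$ and is constant and positive on some interval $[0,t_0]$. The nodes are points $x_1,\dots,x_n$ of the cube. As $n\to\infty$ we assume the following.

- **(G1)** $r\to0$ and $nr^d/\log n\to\infty$.
- **(G2)** For each fixed $\delta>0$, every axis-parallel subcube $Q$ of side at least $\delta r$ contains $(1+o(1))\,n\int_Qf$ nodes, uniformly in $Q$.
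- **(G3)** The link counts satisfy $0\le A_{ij}\le\kappa(|x_i-x_j|/r)$, and $\sum_{i<j}\big(\kappa(|x_i-x_j|/r)-A_{ij}\big)=O(n^2r^{d+1})$.

Given (G1), condition (G2) holds for a pixel grid with $f=1$. By Chernoff bounds it also holds with probability tending to one for independent samples from $f$. Condition (G3) allows links to be weakened across finitely many smooth hypersurfaces, such as the edges of an image. Put

$$
\kappa_0=\int_{\mathbb R^d}\kappa(|w|)\,dw,\qquad \kappa_1=\int_{\mathbb R^d}\kappa(|w|)\,|w_1|\,dw,\qquad \sigma=\frac{\kappa_1}{\kappa_0},\qquad p=\frac{f^2}{\int f^2},\qquad S(p)=-\int p\log p .
$$

### 2.2 The entropic Kelvin constant

A *cluster* is a finite family of disjoint bounded sets $E_1,\dots,E_q\subset\mathbb R^d$ of positive volume and finite perimeter. The cells need not be connected. Its interface, volume and mean linear size are

$$
L=\tfrac12\Big(\sum_iP(E_i)+P\big(\textstyle\bigcup_iE_i\big)\Big),\qquad A=\sum_i|E_i|,\qquad \bar\rho=\prod_i|E_i|^{|E_i|/(dA)} .
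$$

Define $K_d=\inf L\bar\rho/A$ over all clusters. Equivalently, $K_d$ is the best constant in

$$
L\ge K_d\,A^{1-1/d}e^{H/d},
$$

where $H$ is the Shannon entropy of the fractions $|E_i|/A$. Restricting to equal volumes gives Kelvin's constant $K_d^{=}\ge K_d$. It bounds from below the interface per unit volume of every periodic partition into bounded cells of unit volume.

The isoperimetric inequality and Jensen's inequality give $K_d\ge I_d/2$. Every cluster can be approximated in $L^1$ by polyhedral clusters whose interfaces converge [13], so polyhedral clusters suffice in the definition of $K_d$.

Let $\psi(v)=v(1-\frac1d\log v)$. Then $\sum_i\psi(|E_i|)=A(1-\log\bar\rho)\le A/\bar\rho$, with equality when $\bar\rho=1$. Discarding cells does not increase $L$. Hence, by scaling, $K_d$ is also the best constant in

$$
L\ge K_d\sum_i\psi^+(|E_i|),\qquad \psi^+=\max(\psi,0).\tag{2}
$$

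**Theorem 2.1.** *There is an absolute constant $C$ such that, for all $d\ge2$,*

$$
\big(1-Cd^{-1/4}\big)\frac{I_d}{\sqrt2}\ \le\ K_d\ \le\ K_d^{=}\ \le\ \Big(1+C\,\frac{\log d}{d}\Big)\frac{I_d}{\sqrt2}.
$$

*In particular, both constants equal $(1+O(d^{-1/4}))\sqrt{\pi ed}$.*

*Proof.* See Appendix 6.1. □

**Theorem 2.2.** *$K_2=12^{1/4}$. That is, every planar cluster satisfies $L\ge12^{1/4}\sqrt{Ae^{H}}$, and large pieces of the regular hexagonal tiling show that the constant is sharp.*

*Proof.* See Appendix 6.2. □

Hales's inequality is $L\ge12^{1/4}\sum_i\min(1,|E_i|)$. When no area exceeds one, (2) improves on it by $\frac12\,12^{1/4}\sum_i|E_i|\log(1/|E_i|)$.

## 3 Inference

Give node $i$ the weight $\pi_i=f(x_i)/\sum_jf(x_j)$, and let $\pi_c$ be the weight of block $c$. These weights are comparable to $1/n$. For $i\in c$ define

$$
\ell_i(z)=\max\big\{r,\ (\pi_c/p(x_i))^{1/d}\big\}.
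$$

If $c$ consists of the nodes in a small regular region much wider than $r$, then $\ell_i^d$ is asymptotically the volume of that region. Set

$$
\ell=\sigma K_d\,r\log(1/r),\qquad \Phi^*=d\log(1/\ell)+S(p)-d .
$$

**Theorem 3.1.** *Fix $d\ge2$, assume (G1)–(G3), and let the priors be as in Section 2. Let $z_1$ be the partition with one block.*

*(i) The log Bayes factor satisfies*

$$
\log\frac{\sum_z\Pi(z)\,p(G\mid z)}{p(G\mid z_1)}=N\big(\Phi^*+o(1)\big).
$$

*(ii) There is a set of partitions that contains every posterior mode and has posterior probability tending to one, on which, uniformly,*

$$
\chi(z)=\frac{1+o(1)}{\log(1/r)},\qquad \sum_i\pi_i\log\frac{\min(\ell_i,3\ell)}{\ell}=o(1),\qquad \sum_{i:\,\ell_i>3\ell}\pi_i=o(1),
$$

*and $\sum_{i:\,\ell_i\le s\ell}\pi_i\le s+o(1)$ for each fixed $s>0$.*

*Proof.* See Appendix 6.4. □

Apart from a vanishing fraction of the nodes, the blocks therefore have geometric mean volume $(1+o(1))\ell^d$.

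### 3.1 Inference for large graphs

The proof rests on a discrete form of (2) that is uniform over all partitions. This includes partitions with many scattered or microscopic blocks. Write

$$
X(z)=\chi(z)\log(1/r),\qquad W_s(z)=\sum_i\pi_i\log^+\frac{e\,s\ell}{\ell_i(z)} .
$$

**Proposition 3.2.** *Assume (G1)–(G3). For each fixed $s>0$, uniformly in $z$,*

$$
W_s(z)\le(1+o(1))\,sX(z)+o(1).
$$

*Proof.* See Appendix 6.3. □

The connection with (1) is as follows. A link inside a block of volume $v$ gains about $\log(1/v)$ in log evidence. A cut link is explained by the single density $\eta_{out}$ and loses this gain. The evidence is thus an entropy minus a surface tension of strength $d\log(1/r)$.

## 4 Results and Discussion

### 4.1 Image segmentation

For $d=2$ and the kernel $\kappa=\mathbf 1_{[0,1]}$ we have $\sigma=4/(3\pi)$. Theorems 2.2 and 3.1 give

$$
\ell=\frac{4\cdot12^{1/4}}{3\pi}\,r\log\frac1r\approx0.790\,r\log\frac1r .
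$$

Suppose that an image consists of finitely many homogeneous segments with smooth boundaries and that its graph satisfies (G1)–(G3). If the number of blocks is inferred, BC does not return the segments, even when they are disconnected from one another in the graph. It returns superpixels of mean area $\ell^2$. This area depends neither on the sampling density nor on the fixed hyperparameters, including the density gap $b$.

### 4.2 High-dimensional point clouds

For the same kernel in dimension $d$,

$$
\sigma=\frac{2\omega_{d-1}}{(d+1)\,\omega_d}\sim\sqrt{\frac2{\pi d}} .
$$

Theorem 2.1 gives $\sigma K_d\to\sqrt{2e}$. Hence, when $n\to\infty$ first and $d\to\infty$ afterwards,

$$
\ell\sim\sqrt{2e}\;r\log(1/r).
$$

The limiting constant does not involve the dimension. The upper bound in Theorem 2.1 is built from Voronoi cells of random centers. No foam in high dimension improves on their interface by a constant factor.

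## 5 Conclusion

On geometric graphs of degree much larger than $\log n$, the Bayesian Cut with an inferred number of communities solves an entropic Kelvin problem. We have determined its constant exactly in the plane and to leading order in high dimension. The latter result also gives the leading constant of the equal-volume problem.

We do not determine $K_d$ for any fixed $d\ge3$, and we do not prove convergence of the block shapes. The results concern the posterior, not the time a sampler needs to reach it. The separation of scales in Theorem 3.1 is only logarithmic in $1/r$.

## 6 Appendix

### 6.1 Proof of Theorem 2.1

We use the following theorem of Milman and Neeman [12]. Consider partitions of $\mathbb R^m$ into at most $m+1$ sets of prescribed positive standard Gaussian measures. The Gaussian-weighted interface, which is half the sum of the Gaussian perimeters, is minimized by the Voronoi cells of equidistant points, suitably translated.

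**Lemma 6.1.** *There is an absolute constant $C_0$ such that every partition of $\mathbb R^d$ into sets of Gaussian measures $p_0,\dots,p_q>0$ has Gaussian interface at least*

$$
\sum_{i\ge1}p_i\Big(\sqrt{\log(1/p_i)}-C_0\Big).
$$

*Proof.* Taking the product with a Euclidean space changes neither the measures nor the interface, so [12] applies for every $q$. It therefore suffices to treat the cells

$$
S_i=\{x\in\mathbb R^{q+1}:x_i+\mu_i\ge x_j+\mu_j\ \text{for all } j\},
$$

with the shifts $\mu_i$ chosen to give the measures $p_i$. Let $P$ be their Gaussian interface. Let $Z$ be a standard Gaussian vector and $I$ the index of its cell.

The outer normal of $S_i$ towards $S_j$ is $(e_j-e_i)/\sqrt2$. Gaussian integration by parts gives $\mathbb EZ_I=\sqrt2\,P$. If $J$ is any random index with law $(p_i)$, then $Z_J+\mu_J\le Z_I+\mu_I$ and $\mathbb E\mu_J=\mathbb E\mu_I$. Hence $\sqrt2\,P\ge\mathbb EZ_J$.

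Choose $J$ by an exponential race, as in [14]. Write $Z_i=F^{-1}(e^{-T_i})$, where $F$ is the normal distribution function and the $T_i$ are independent standard exponentials. Let $J$ minimize $T_i/p_i$. Then $J$ has law $(p_i)$, and the minimum is a standard exponential independent of $J$. Consequently

$$
\mathbb EZ_J=\sum_{i\ge0}p_i\,g(p_i),\qquad g(t)=\mathbb E\,F^{-1}(U^t),
$$

where $U$ is uniform on $(0,1)$.

The function $g$ decreases, and $g(1)=0$. Moreover $g(1/m)$ is the expected maximum of $m$ independent standard Gaussians, which is at least $\sqrt{2\log m}-O(1)$. Thus $g(t)\ge0$ and $g(t)\ge\sqrt{2\log(1/t)}-O(1)$. Use the first bound for $i=0$ and the second for $i\ge1$. □

The next lemma plays the role of the entropy power inequality in its analogy with isoperimetry [15]. Let $\phi_\theta$ be the density of $N(0,\theta^2I)$.

**Lemma 6.2.** *Let $E$ have the volume of a ball $B$ of radius $R$. Put $u_E=\mathbf 1_E*\phi_\theta$ and $x=\theta^2d/R^2$. Then*

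$$
\int u_E\sqrt{\log(1/u_E)}\ \ge\ |E|\,\big(\sqrt m-2\big),\qquad m=\frac d2\cdot\frac{x}{1+x}.
$$

*Proof.* Riesz's rearrangement inequality gives $\int(u_E-t)^+\le\int(u_B-t)^+$ for every $t>0$. Since $\int u_E=\int u_B$, it follows that $\int\min(u_E,t)\ge\int\min(u_B,t)$.

The function $\Psi(u)=u\sqrt{\log(1/u)}$ is concave on $[0,1]$ and vanishes at both ends. Hence

$$
\Psi(u)=\int_0^1\big(\min(u,t)-ut\big)\big(-\Psi''(t)\big)\,dt .
$$

Therefore $\int\Psi(u_E)\ge\int\Psi(u_B)$.

Center $B$ at the origin. Let $Y=Y_0+\theta Z$, with $Y_0$ uniform in $B$ and $Z$ an independent standard Gaussian vector. Then $\int\Psi(u_B)=|E|\;\mathbb E\sqrt{\log(1/u_B(Y))}$. Markov's inequality gives

$$
u_B(y)\le e^{d/2}\,\mathbb E\,e^{-d|y+\theta Z|^2/(2R^2)}=e^{d/2}(1+x)^{-d/2}\exp\Big(-\frac{d\,|y|^2}{2R^2(1+x)}\Big).
$$

Since $\log(1+x)\ge x/(1+x)$, we obtain

$$
\log\frac1{u_B(Y)}\ge m+\xi,\qquad \xi=\frac d2\Big(\frac{|Y|^2}{R^2(1+x)}-1\Big).
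$$

We have $\mathbb E|Y|^2/R^2=d/(d+2)+x$, so $|\mathbb E\xi|\le1$. The three terms of

$$
\frac{|Y|^2}{R^2}=\frac{|Y_0|^2}{R^2}+\frac{2\theta\langle Y_0,Z\rangle}{R^2}+\frac{\theta^2|Z|^2}{R^2}
$$

are uncorrelated, with variances at most $4/d^2$, $4x/d$ and $2x^2/d$. Thus $\operatorname{Var}\xi\le1+2m$ and $\mathbb E\xi^2\le2+2m$.

Finally, $\sqrt{(m+\xi)^+}\ge\sqrt m-|\xi|/\sqrt m$. This proves the lemma for $m\ge1$. For $m<1$ it is trivial. □

**Lower bound.** Take a cluster scaled so that $\bar\rho=1$. Let $E_0$ be its exterior and put $\rho_i=|E_i|^{1/d}$.

For each $y\in\mathbb R^d$, the sets $(E_i-y)/\theta$ partition Gaussian space, with measures $u_{E_i}(y)$. By Fubini's theorem, the integral over $y$ of their Gaussian interface is $\theta L$. Lemmas 6.1 and 6.2 give

$$
\theta L\ge\sum_{i\ge1}|E_i|\,\big(\sqrt{m_i}-2-C_0\big).
$$

Choose $\theta^2=s\,\omega_d^{-2/d}/d$ with $s=d^{-1/2}$. Then $x_i=s/\rho_i^2$, and the inequality becomes

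$$
\frac{\sqrt2\,L}{I_d}\ \ge\ \sum_{i\ge1}|E_i|\Big(\frac1{\sqrt{\rho_i^2+s}}-\frac{\sqrt2\,(2+C_0)}{\sqrt{ds}}\Big).
$$

The inequalities $1/t\ge1-\log t$ and $\log(1+t^2)\le t$ give

$$
\frac1{\sqrt{\rho^2+s}}\ge1-\log\rho-\frac{\sqrt s}{2\rho}.
$$

Now $\sum_i|E_i|\log\rho_i=0$, and the isoperimetric inequality gives $\sum_i|E_i|/\rho_i\le2L/I_d$. Hence

$$
\big(\sqrt2+d^{-1/4}\big)\frac L{I_d}\ge A\big(1-\sqrt2\,(2+C_0)\,d^{-1/4}\big),
$$

which is the lower bound.

**Upper bound.** By the Mecke and coarea formulas, the Voronoi tessellation of a Poisson process of unit intensity has expected interface per unit volume

$$
\tfrac12\,\mathbb E|\vartheta-\vartheta'|\int_0^\infty(d\,\omega_dt^{d-1})^2e^{-\omega_dt^d}\,dt=\tfrac12\,\mathbb E|\vartheta-\vartheta'|\;I_d\,\Gamma(2-1/d)\le\frac{I_d}{\sqrt2}.
$$

Here $\vartheta,\vartheta'$ are independent uniform unit vectors; see [11].

Intersect each cell with the ball of volume $d$ about its center. This leaves a fraction $e^{-d}$ of space uncovered, and adds expected interface at most $de^{-d}I_d$ per unit volume. Keep the cells whose centers lie in a cube of side $M$.

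Group these cells greedily into $q$ groups with volumes in $(d^2-d,\,d^2]$, discarding the remainder. Bring each group to volume $d^2$ by adding a distant ball of volume less than $d$. The result is an equal-volume cluster. Taking expectations in the definition of $K_d^=$ gives, as $M\to\infty$,

$$
\big(K_d^{=}\,d^{2-2/d}-I_d\,d^{1-1/d}\big)\,\mathbb Eq\le\big(2^{-1/2}+de^{-d}+o(1)\big)I_dM^d .
$$

Also $\mathbb Eq\ge(1-e^{-d}-o(1))M^d/d^2$. These two inequalities prove the upper bound. Stirling's formula gives $I_d=(1+O(\frac{\log d}d))\sqrt{2\pi ed}$. □

### 6.2 Proof of Theorem 2.2

In this subsection put

$$
h=12^{1/4},\qquad k=h^2/\pi=1.102657\ldots,\qquad \tilde\psi(v)=\psi(\min(v,e)).
$$

The function $\tilde\psi$ is concave and non-decreasing, vanishes at zero, and dominates $\psi^+$. Maximizing over $v$ gives

$$
2\tilde\psi(v)\le\lambda v+e^{1-\lambda}\qquad(\lambda\ge0).\tag{3}
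$$

Consider a closed curve made of $m$ polygonal arcs, with length $2hy$ and signed area $v>0$. Its chords have total length $2hc$ and enclose signed area $w$. Let $x_j$ be the signed area between arc $j$ and its chord, so that $v=w+\sum_jx_j$. Put $Z=\sum_j|x_j|$. Following [6], let $T$ be the sum of the $x_j$ after each is truncated, here to $[-\frac14,\frac14]$.

**Lemma 6.3.** *If $y\ge(6-m)/20$, then*

$$
\Delta:=2y+T-2\tilde\psi(v)\ge0.03\,(6-m).
$$

*Proof.* We first record three inequalities. The polygonal isoperimetric inequality gives

$$
w\le k_mc^2\le k_my^2,\qquad k_m=\frac{2\sqrt3}{m\tan(\pi/m)}.\tag{4}
$$

For $m\le2$ we have $w=0$ and set $k_m=k_3=2/3$. Note that $k_6=1$ and $k_m<k$.

An arc of length $L_j$ has $|x_j|\le L_j^2/(2\pi)$ by Dido's inequality, and truncation leaves at most $\frac12\sqrt{|x_j|}$. Hence

$$
|T|\le\min\big(m/4,\ y\sqrt{k/2}\big),\qquad \sqrt{k/2}<0.745.\tag{5}
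$$

The third inequality is

$$
ky^2\ge(1-u^2)\,kc^2+u^2w+|u|Z\qquad(|u|\le1).\tag{6}
$$

To prove it, compress each arc by the factor $|u|$ in the direction of its chord, and reflect it in the chord if $x_j<0$. The new arcs close up and enclose signed area $u^2w+|u|Z$. Let $\xi'$ be the component of the original unit tangent along the current chord, so that $\int\xi'=2hc$. By Cauchy–Schwarz, used twice, the square of the new length is at most

$$
2hy\int\big(1-(1-u^2)\xi'^2\big)\le4h^2\big(y^2-(1-u^2)c^2\big).
$$

The isoperimetric inequality for signed area now gives (6). In particular, $v\le ky^2$.

Below we use that the concave function $Q(y)=2y-ky^2/2-\sqrt e$ exceeds $0.08$ on $[1.45,2.2]$.

*Case 1: $y\ge2.2$.* We have $2\tilde\psi\le e$. By (5), $\Delta\ge1.255\cdot2.2-e>0.04$ for every $m$, and $\Delta\ge3.4-e>0.15$ for $m\le4$.

*Case 2: $y\le2.2$ and some $x_j>1/4$.* Let $Y$ be the sum of the negative parts of the $x_j$. Inequality (6) with $u=1$ reads $v+2Y\le ky^2$. Since $T\ge\frac14-Y$,

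$$
\Delta\ge\tfrac14+2y-\tfrac12ky^2+\tfrac12v-2\tilde\psi(v).
$$

The right side is concave in $y\in[\sqrt{v/k},\,2.2]$. At $y=2.2$ it exceeds $0.33$, by (3) with $\lambda=\frac12$. At the other end it equals $\frac14+2t/\sqrt k-2\tilde\psi(t^2)$, where $t=\sqrt v$.

We have $2\tilde\psi(t^2)\le2t$ for $t\le1$, and $2\tilde\psi(t^2)\le2t-(t-1)^2$ for $1\le t\le\sqrt e$. Beyond this range $\tilde\psi$ is constant. Since $2-2/\sqrt k<0.0954$, the value at the lower end is at least $0.25-0.0954-0.0954^2/4>0.15$.

*Case 3: $y\le2.2$ and all $x_j\le1/4$.* Now $T\ge v-w$. For $-1\le u<1$ put

$$
B_m(u)=(1-u^2)\,k/k_m+u^2-u .
$$

This quantity is positive and at least $-u$. From (4), (6) and $|u|Z\ge u(v-w)$ we get $ky^2\ge B_m(u)w+uv$. Then (3), with $\lambda=1+u/B_m(u)$, gives

$$
\Delta\ge2y-\frac{ky^2}{B_m(u)}-e^{-u/B_m(u)}.\tag{7}
$$

For $u=-1$ the right side is $Q(y)$. This settles $y\ge1.45$ when $m\ge4$. Three ranges remain.

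*(a) $m\ge6$ and $y\le1.45$.* By (4), $c^2\ge w-(k_m-1)y^2$, so (6) gives $kk_my^2\ge B_6(u)w+uv$. The function $B_6(u)=k-u-(k-1)u^2$ decreases from $2$ to $0$ on $[-1,1]$. Choose $u$ with $B_6(u)=ky$. Arguing as for (7),

$$
\Delta\ge y\,(1-e^{-J/y})-(k_m-1)y,\qquad J=y\log y+\frac uk=(y\log y+1-y)-\frac{k-1}{k}u^2 .
$$

Since $k(1-y)=u\,(1+(k-1)u)$, we have $|u|\le k|1-y|/(2-k)$. Also $y\log y+1-y\ge\frac38(y-1)^2$ on $(0,2]$, and $k(k-1)/(2-k)^2<0.141$. Therefore $J\ge0.23\,(y-1)^2$.

It follows that $y(1-e^{-J/y})\ge yJ/(y+J)$ is nonnegative, and is at least $(y-1)^2/5$ when $y\ge1$. Writing $a=k_m-1$, we obtain $\Delta\ge-a-\frac54a^2$. For $m=6$ we have $a=0$. For $m=7$, $8$, $9$ and $m\ge10$, respectively, $a$ is below $0.028$, $0.046$, $0.058$ and $0.103$. Each value gives the claim.

*(b) $m\le5$ and $y\ge0.95$.* The right side of (7) is concave in $y$, so it suffices to check endpoints.

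| $m$ | $u$ | interval for $y$ | lower bounds at the endpoints | required |
|---|---|---|---|---|
| $5$ | $0$ | $[0.95,\,1.15]$ | $0.039,\ 0.038$ | $0.03$ |
| $5$ | $-1/4$ | $[1.15,\,1.45]$ | $0.059,\ 0.043$ | $0.03$ |
| $4$ | $0$ | $[0.95,\,1.45]$ | $0.118,\ 0.079$ | $0.06$ |
| $\le3$ | $0$ | $[0.95,\,2.2]$ | $0.298,\ 0.173$ | $0.15$ |

*(c) $m\le5$ and $y\le0.95$.* Here $v\le ky^2<1$, and $v-2\psi(v)=v\log v-v$ decreases on $(0,1]$. By (4),

$$
\Delta\ge g(y):=2y-k_my^2+ky^2\big(\log(ky^2)-1\big).
$$

Put $j(y)=y\,(k_m-k\log(ky^2))$. Then $g'=2(1-j)$ and $g=y(1-ky)+y(1-j)$. The function $j$ increases on $(0,\frac14]$ and decreases on $[0.7,\infty)$, and $j(\frac14)<0.98$. Define $y_+$ as follows.

| $m$ | $y_+$ | $j(y_+)$ | $y_+(1-ky_+)$ |
|---|---|---|---|
| $5$ | $0.875$ | $<0.998$ | $>0.0307$ |
| $4$ | $0.82$ | $<0.981$ | $>0.078$ |
| $\le3$ | $0.7$ | $<0.942$ | $>0.159$ |

Let $y_-=(6-m)/20$. The minimum of $g$ on $[y_-,0.95]$ is attained at $y_-$ or at a point of $(\frac14,y_+)$ where $j=1$. At that point $g\ge y(1-ky)$. This concave function exceeds $0.03(6-m)$ at both $y_-$ and $y_+$. □

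**Proof of the theorem.** We show that every finite polygonal plane graph has length at least $h\sum_F\tilde\psi(|F|)$, the sum running over its bounded faces. Since $\tilde\psi$ is nonnegative and subadditive, this gives (2) with constant $h$ for polygonal clusters. We use induction on the number of bounded faces.

Delete bridges and isolated points. Suppress vertices of degree two, keeping one on each isolated cycle. Each face then has $m$ sides and boundary length $2hy$. If its boundary has several cycles, translate them to form one closed curve. This preserves length, signed area and the $x_j$.

Suppose that a bounded face has $y<(6-m)/20$. Delete its longest side, which has length at least $2hy/m$. By monotonicity of $\tilde\psi$, the sum over faces drops by at most $\psi(ky^2)$. Now

$$
\frac my\,\psi(ky^2)=mky\big(1-\tfrac12\log(ky^2)\big)
$$

increases with $y$ in this range. At $y=(6-m)/20$ it is less than $1.5$ for each $m=1,\dots,5$. The deletion therefore saves more than it costs, and induction applies.

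Otherwise Lemma 6.3 applies to every bounded face. Euler's formula gives $\sum_F(m_F-6)\le0$. The unbounded face satisfies $2y+T\ge0$ by (5). Each side contributes opposite amounts to $T$ for its two faces. Summing over all faces gives

$$
2\sum_F\tilde\psi(|F|)\le\sum_{\text{all faces}}2y=\frac2h\,\text{length}.
$$

Finally, $q$ unit hexagons can be arranged with $L=hq+O(\sqrt q)$, so $K_2=h$. □

### 6.3 Proof of Proposition 3.2

For $M\ge2$ let $Q=(0,M)^d$. For measurable $u:Q\to[0,1]$ and $m\ge0$ define

$$
P_\varepsilon(u)=\frac2{\kappa_1\varepsilon^{d+1}}\iint_{Q\times Q}\kappa\Big(\frac{|x-y|}\varepsilon\Big)u(x)\,(1-u(y))\,dx\,dy,\qquad w_\varepsilon(m)=m\log^+\frac e{\max(m^{1/d},\varepsilon)} .
$$

Note that $w_\varepsilon\le\psi^+$. Note also that $P_\varepsilon$ is subadditive on functions whose sum is at most one.

For $a,a'\in[0,1]$ we have $a(1-a')+a'(1-a)\ge|a-a'|$. Hence $P_\varepsilon$ dominates the normalized nonlocal total variation. Theorem 4.1 of [16] therefore gives the following fact. If $\varepsilon\to0$ and $P_\varepsilon(u^\varepsilon)$ is bounded, then a subsequence converges in $L^1(Q)$ to some $u$ with $|Du|(Q)\le\liminf P_\varepsilon(u^\varepsilon)$.

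**Lemma 6.4.** *Fix $M\ge2$ and $\delta>0$. For all sufficiently small $\varepsilon$, every finite family $u_c\ge0$ with $\sum_cu_c=1$ on $Q$ satisfies*

$$
K_d\sum_cw_\varepsilon(m_c)\le\frac{1+\delta}2\sum_cP_\varepsilon(u_c)+2dM^{d-1}+\delta,\qquad m_c=\int_Qu_c .
$$

*Proof.* Divide $Q$ into equal cubes of side comparable to $\varepsilon$, small enough that $\kappa\ge1$ between points of equal or adjacent cubes. Let $\bar u$ be the average of $u$ on each cube. Pairs of equal cubes and pairs of adjacent cubes give, respectively,

$$
\int u(1-u)\le\int\bar u(1-\bar u)\le C\varepsilon P_\varepsilon(u),\qquad |D\bar u|(Q)\le CP_\varepsilon(u).\tag{8}
$$

Suppose that $m=\int u\le M^d/8$. The coarea formula on the levels in $(\frac14,\frac12)$ and the relative isoperimetric inequality give $|\{\bar u>\frac12\}|^{1-1/d}\le CP_\varepsilon(u)$. By (8), the integral of $\bar u$ over $\{\bar u\le\frac12\}$ is at most $C\varepsilon P_\varepsilon(u)$. Hence

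$$
m\le C\mu P_\varepsilon(u),\qquad \mu=\max(m^{1/d},\varepsilon).
$$

For small $\mu$ this yields $w_\varepsilon(m)\le C\mu\log(e/\mu)\,P_\varepsilon(u)$.

Order the family by decreasing mass, so that $m_c\le M^d/c$. There is then a number $J=J(M,\delta)$ such that $K_dw_\varepsilon(m_c)\le\frac\delta2P_\varepsilon(u_c)$ for all $c>J$ and all small $\varepsilon$.

Suppose that the lemma fails along a sequence $\varepsilon\to0$. Put $u_0=\sum_{c>J}u_c$. Subadditivity gives

$$
\frac12\sum_{c=0}^JP_\varepsilon(u_c)+2dM^{d-1}+\delta<K_d\sum_{c=1}^J\psi^+(m_c).
$$

The right side is bounded. Along a subsequence, $u_0,\dots,u_J$ therefore converge in $L^1$. By (8), the limits are indicators of a partition $E_0,\dots,E_J$ of $Q$.

The cluster $E_1,\dots,E_J$ has interface $L\le\frac12\sum_{c=0}^JP(E_c;Q)+2dM^{d-1}$. Passing to the limit gives $L+\delta\le K_d\sum_{c\ge1}\psi^+(|E_c|)$, which contradicts (2). □

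**Proof of the proposition.** Conditions (G2) and (G3) imply

$$
N=(1+o(1))\,\tfrac12n^2r^d\kappa_0\int f^2,\qquad \frac{\deg i}{2N}\le(1+o(1))\,\pi_i\quad\text{uniformly in } i.\tag{9}
$$

Put $\lambda=s\ell$ and $\varepsilon=r/\lambda$. Pack the unit cube with a grid of boxes $B$ of side $M\lambda$. The remaining nodes have weight $O(M\lambda)$ and contribute $O(M\lambda\log(1/\varepsilon))=o(1)$ to $W_s$.

Subdivide each box into equal cubic bins of diameter $\delta_nr$. Let $\delta_n\to0$ so slowly that (G2) holds uniformly for the bins. Rescale $B$ to $Q$. Let $u_{c,B}(x)$ be the fraction of the nodes in the bin of $x$ that belong to block $c$, and let $m_{c,B}$ be its integral. Write $p_B$ for the value of $p$ at the center of $B$.

The weight of $c\cap B$ is $(1+o(1))\,p_B\lambda^dm_{c,B}$. So its nodes satisfy $\ell_i/\lambda\ge(1-o(1))\max(m_{c,B}^{1/d},\varepsilon)$. Consequently, for any $\varepsilon'=(1+o(1))\varepsilon$,

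$$
W_s\le(1+o(1))\sum_Bp_B\lambda^d\sum_cw_{\varepsilon'}(m_{c,B})+o(1).
$$

Moving two points within their bins changes their distance by at most $2\delta_nr$. Since $\kappa$ is constant on $[0,t_0]$, we have $\kappa(t+2\delta_n)\ge\kappa((1+4\delta_n/t_0)\,t)$ for all $t\ge0$. Take $\varepsilon'=\varepsilon/(1+4\delta_n/t_0)$. Counting only the cut links inside boxes, and using (9) and (G3), gives

$$
\chi\ge(1-o(1))\,\sigma\varepsilon\sum_Bp_B\lambda^d\,\frac12\sum_cP_{\varepsilon'}(u_{c,B})-O(r).
$$

Apply Lemma 6.4 in every box. We have $\sum_Bp_B(M\lambda)^d\to1$, $r=o(\varepsilon)$ and $\chi/(\sigma K_d\varepsilon)=sX$. Therefore

$$
W_s\le(1+\delta+o(1))\,sX+\frac{2d}{K_dM}+\frac\delta{K_d}+o(1).
$$

Let $\delta\to0$ and $M\to\infty$. □

### 6.4 Proof of Theorem 3.1

All estimates below are uniform in $z$, and $C'$ denotes a constant that may change from line to line. By (G1) and (9), $n\log n=o(N)$.

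**Step 1: reduction to a score per link.** Put

$$
a_c=\frac{N_c}N,\qquad v_c=\frac{D_c}{2N},\qquad \nu_c=\frac{n_c}n,\qquad q=1-\sum_c\nu_c^2 ,
$$

so that $\sum_c(v_c-a_c)=\chi$.

Apply Stirling's formula to (1). The total error is $O(n\log n)$. Dropping $\beta_c$ from the denominators costs $O(\log n)$ per factor, because $N_c\le\kappa(0)n_c^2/2$, also for $c=out$. Moreover $R_0\ge e^{-O(n)}$, as the event $\{\eta_{out}\le b,\ \eta_c\ge1\ \text{for all } c\}$ shows. Hence

$$
\log\big(\Pi(z)\,p(G\mid z)\big)=c(G)+N\Phi(z)+\log R_1(z)+o(N),\tag{10}
$$

where $c(G)$ does not depend on $z$ and

$$
\Phi=\sum_ca_c\log\frac{a_c}{v_c^2}+\chi\log\frac\chi q+2\sum_c(v_c-a_c)\log\frac{\nu_c}{v_c}.
$$

For the one-block partition, $\Phi(z_1)=0$ and $R_1(z_1)\ge n^{-O(1)}$.

The last two terms of $\Phi$ are $O(\sqrt\chi)$, for the following reasons.

- Every cut link has an end outside the largest block. Thus $\chi\le C'(1-\max_c\nu_c)\le C'q\le C'$, which bounds the middle term on both sides.
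- The last term is at least $-C'\chi$, because $v_c\le C'\nu_c$.
- The last term is at most $2\chi\log(1/\chi)$, by $v_c\ge v_c-a_c$ and the log-sum inequality.

Let $t_i$ be the number of links from $i$ to its own block, divided by $2N$. Then $\sum_{i\in c}t_i=a_c$ and $\sum_it_i=1-\chi$. By (9), $t_i\le(1+o(1))\pi_i$, and so $\sum_i|t_i-\pi_i|\le\chi+o(1)$. In particular,

$$
-\sum_it_i\log p(x_i)=S(p)+O(\chi)+o(1).
$$

**Step 2: upper bound.** Choose $\pi_c'=(1+o(1))\pi_c\ge v_c$, with a factor common to all blocks. Then

$$
\sum_ca_c\log\frac{\pi_c}{v_c}\le\sum_cv_c\log\frac{\pi_c'}{v_c}\le\sum_c(\pi_c'-v_c)=o(1).
$$

So we may replace $v_c^2$ by $\pi_c^2$ in an upper bound for $\Phi$.

We have $a_c\le(1+o(1))\pi_c$ and $a_c\le C'\pi_c^2/r^d$. Thus, for $i\in c$,

$$
\log\frac{a_c}{\pi_c^2}\le-d\log\ell_i-\log p(x_i)+C'\,\mathbf 1\{\ell_i=r\}+o(1).
$$

The nodes with $\ell_i=r$ have weight at most $W_1/\log(\ell/r)$. Next use the identity

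$$
-\log\ell_i=\log\frac1\ell-1+\log^+\frac{e\ell}{\ell_i}-\log^+\frac{\ell_i}{e\ell},
$$

and define

$$
V=\sum_i\pi_i\min\Big(1,\ \log^+\frac{\ell_i}{e\ell}\Big),\qquad \mathcal E=X-W_1+V .
$$

Sum against the $t_i$. Since $\chi\,(\log(1/\ell)-1)=(1+o(1))X$ and $\sqrt\chi=o(1)(1+X)$, we get

$$
\Phi\le\Phi^*-d\,\mathcal E+o(1)\,(1+X+W_1).
$$

Proposition 3.2 with $s=\frac12$ gives $W_1\le W_{1/2}+\log2\le\frac23X+1$ for large $n$. Hence $X\le3\mathcal E+3$. Together with the proposition for $s=1$, this yields

$$
\mathcal E\ge-o(1),\qquad \Phi\le\Phi^*-(d-o(1))\,\mathcal E+o(1).\tag{11}
$$

**Step 3: a matching partition.** Fix $\delta>0$ and a polyhedral cluster with $\bar\rho=1$ and $L/A\le(1+\delta)K_d$. We use a dead leaves construction [17]. Drop independent copies of the cluster, scaled by $\ell$, with uniform rotations and with translations uniform in a large cube. Assign each node to the first cell that covers it.

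Two nodes $x,y$ are separated exactly when the first copy that covers either of them does not put both in one cell. For a fixed rotation, the translations that cover either node have measure at least $A\ell^d$. Those that separate the nodes have measure at most $\int|\nu\cdot(x-y)|$, taken over the scaled interface with unit normal $\nu$.

Averaging over rotations bounds the separation probability by $\mathbb E|\vartheta_1|\,|x-y|\,L/(A\ell)$, where $\vartheta$ is a uniform unit vector. Since $\mathbb E|\vartheta_1|\int\kappa(|w|)\,|w|\,dw=\kappa_1$, summing over the links gives

$$
\mathbb E\chi\le(1+o(1))\,\frac{\sigma r}\ell\cdot\frac LA\le\frac{1+\delta+o(1)}{\log(1/r)} .
$$

Node $i$ falls in a copy of a cell $E_{j(i)}$, where $j(i)=j$ with probability $|E_j|/A$. Thus $\mathbb E\log|E_{j(i)}|=0$. By (G2) and (9), the block of $i$ has $v_c\le(1+o(1))\,\ell^d|E_{j(i)}|\,p(x_i)$.

The log-sum inequality gives $\sum_ca_c\log(a_c/v_c)\ge-\chi$. Therefore

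$$
\Phi\ge d(1-\chi)\log\frac1\ell+S(p)-\sum_i\pi_i\log|E_{j(i)}|-C'\sqrt\chi-o(1).
$$

Taking expectations, some realization has $\Phi\ge\Phi^*-d\delta-o(1)$.

It remains to bound $R_1$ for this realization. Its blocks have $n_c=O(n\ell^d)$, so $n_{out}^2\ge n^2/2$. Let $\eta_0=C'N/n^2$ with $C'$ large. Markov's inequality gives $\eta_{out}\le\eta_0$ with probability at least $\frac12$.

Each $\eta_c$ has shape at least $\alpha$. It therefore exceeds $\eta_0/b$ with probability at least $\exp(-C'-2\eta_0(n_c^2/2+\beta)/b)$. By independence,

$$
\log R_1\ge-O(n+N\ell^d)=-o(N).
$$

**Step 4: conclusion.** There are at most $n^n=e^{o(N)}$ partitions, and $R_1\le1$. So (10), (11) and Step 3, with $\delta\to0$, prove (i).

They also show that, for each fixed $\delta>0$, the partitions with $\mathcal E>\delta$ have posterior probability at most $e^{-(d\delta-o(1))N}$. For large $n$ these partitions include no mode. Letting $\delta$ decrease slowly, it suffices to prove (ii) when $\mathcal E=o(1)$.

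In that case $X$ is bounded. Proposition 3.2 gives $X-W_1\ge-o(1)$, so $V=o(1)$ and $W_1=X+o(1)$. For $0<s\le e$, the definitions give $W_s\ge W_1+\log s-V$. The proposition therefore yields

$$
(s-1)X\ge\log s-o(1).
$$

Taking $s$ close to $1$ from either side shows that $X\to1$. This is the claim about $\chi$, and it also gives $W_1\to1$.

The remaining claims follow from three estimates:

$$
\sum_i\pi_i\log\frac{\min(\ell_i,3\ell)}\ell=1-W_1+O(V),\qquad \sum_{i:\,\ell_i>3\ell}\pi_i\le\frac V{\log(3/e)},\qquad \sum_{i:\,\ell_i\le s\ell}\pi_i\le W_s\le s+o(1).
$$

This completes the proof. □
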